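# Unimodal regression likelihoods: how far beyond normality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossell and Rubio proposed two-piece errors for Bayesian variable selection, as a way to learn skewness while keeping a log-concave likelihood. We show that no error family can do both. We consider bounded, continuous, positive densities in any dimension, under a logarithmic moment condition and a condition that excludes overfitting. If the regression likelihood is unimodal for all data with one covariate, then every density in the family is log-concave and is determined, up to translation, by its entropy. In particular, a family closed under rescaling always gives unimodal likelihoods if and only if it has a single, log-concave shape. Otherwise the modes can be separated by an exponentially deep valley. For regular univariate families with a scale, a shape parameter and a non-Normal log-concave member, the number of modes is unbounded as the design varies. For two-piece Normal and Laplace errors and general designs it can be exponential in the number of covariates, and maximizing the likelihood to high precision is NP-hard. Finally, admitting any asymmetric density lets Bayes factors favour, at an exponential rate and under a standard prior support condition, a covariate given which the response is symmetric about zero. These are worst-case results over the data.

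## 1. Introduction

Bayesian variable selection requires fitting a very large number of models, most of them wrong. It therefore helps to have an error family whose likelihood has one mode whatever the data. Local optimization can then be trusted, and a single Laplace approximation per model is reasonable. Normal errors have this property, but lose power under skewness or thick tails. Rossell and Rubio (2018), henceforth RR, proposed two-piece Normal and Laplace errors with unknown asymmetry as a compromise. They stated that the log-likelihoods are jointly concave in the regression coefficients and the asymmetry (their Propositions 1(iii) and 2(iii)). They also asked for tractable extensions to polynomial tails, dependent errors, heteroscedasticity and covariate-dependent asymmetry. We study how much flexibility is compatible with a unimodal likelihood.

To treat these extensions together, consider the model

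$$
y_i=\mu+X_i\theta+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}
$$

where $y_i,\mu\in\mathbb R^d$, $X_i$ is a $d\times p$ matrix, and the $\epsilon_i$ are independent with an unknown common density $f\in\mathcal F$. Ordinary regression has $d=1$. Larger $d$ describes blocks of dependent or non-identically distributed observations. The data need not follow (1).

The known positive result is due to Pratt (1981) and Burridge (1981). When $\mathcal F$ is the scale family of one log-concave density, the log-likelihood is concave after reparameterization. The negative results that we know concern one family at a time. Multiple modes were found for Student $t$ regression (Gabrielsen, 1982), autocorrelated Normal errors (Dufour et al., 1980), the Behrens–Fisher problem (Sugiura and Gupta, 1987) and seemingly unrelated regressions (Drton and Richardson, 2004). Dümbgen et al. (2011) reported them when $\mathcal F$ contains all log-concave densities. For a class of categorical regressions, Sablica et al. (2026) characterized when the log-likelihood is concave for all data. None of this excludes that a well-designed skew family could be unimodal.

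Our main result excludes it, under Conditions B1–B2 below. The reason is simple. No density fits a residual distribution better than minus its entropy, and members of $\mathcal F$ attain this bound. One covariate suffices to move the residuals along the optimal transport path between two members. Entropy is concave along that path (McCann, 1997), so if the two ends have equal entropy the likelihood dips between them. The concavity theorem is McCann's, and our contribution is to turn it into a classification of error families. The concavity statements of RR fail as a particular case, and neither a new parameterization nor a new skew family can restore them. We then show that, for regular univariate families, not even a bounded number of modes can be guaranteed, and that the one asymmetry parameter of RR already makes exact optimization NP-hard.

Section 2 characterizes the unimodal families and studies the number of modes. Section 3 gives the complexity of two-piece estimation, Section 4 the consequences for Bayes factors, and Section 5 concludes. All proofs are in the supplementary material that follows.

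## 2. Log-likelihood

For a probability law $Q$ on $\mathbb R^d$ let

$$
\Lambda(Q)=\sup_{\mu\in\mathbb R^d,\ f\in\mathcal F}\int\log f(z-\mu)\,dQ(z).
$$

The average profile log-likelihood is $\ell_n(\theta)=\Lambda(Q_{n,\theta})$, where $Q_{n,\theta}$ is the empirical law of the residuals $y_i-X_i\theta$.

**Definition 1.** The likelihood has *at least $m$ modes* if, for some $c$, the set $\{\theta:\ell_n(\theta)>c\}$ has at least $m$ connected components. It is *unimodal* if all these sets are connected.

These sets are the projections onto $\theta$ of the upper level sets of the full likelihood. Hence a likelihood with two modes is not log-concave, or even quasi-concave, in any parameterization of which $\theta$ is a continuous function.

If $Q$ has a density $q$ with $\int q|\log q|<\infty$, we say that it has finite entropy $h(Q)=-\int q\log q$. We also write $h(q)$, or $h(Z)$ for $Z\sim Q$. We use two conditions.

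**B1.** Each $f\in\mathcal F$ is bounded, continuous and strictly positive, and $\int f(z)\log(1+\|z\|)\,dz<\infty$.

**B2.** If $Q_n\to Q$ weakly and $Q$ has finite entropy, then $\limsup_n\Lambda(Q_n)\le -h(Q)$.

Condition B1 makes every $h(f)$ finite. Jensen's inequality always gives $\Lambda(Q)\le-h(Q)$, and B2 asks that this bound survive sampling. It excludes families that can place spikes on the observations. It passes to subfamilies and finite unions, and it holds in the usual cases.

**Lemma 1.** *Condition B2 holds in each of the following cases.*

(a) *All members of $\mathcal F$ are log-concave.*

(b) *$\mathcal F$ is uniformly bounded and uniformly equicontinuous.*

(c) *$\mathcal F$ consists of the rescalings $\sigma^{-d}f(\cdot/\sigma)$, $\sigma>0$, of a family as in (b) that obeys a common bound $f(z)\le C(1+\|z\|)^{-d-a}$ with $a>0$.*

### 2.1. Unimodal families

When $p=1$ we write $x$ for $X$.

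**Proposition 1.** *Assume B1–B2, and suppose that either*

(i) *some member of $\mathcal F$ is not log-concave, or*

(ii) *two members $f,g$ have equal entropy and are not translates of each other.*

*Then there are a law for $(x,y)$ with $p=1$ and constants $H\in\mathbb R$, $\Delta>0$ such that, almost surely under independent sampling,*

$$
\liminf_n\ell_n(\pm1)\ge-H,\qquad \limsup_n\ell_n(0)\le-H-\Delta. \tag{2}
$$

*In particular, the likelihood has at least two modes for all large $n$. The same holds if $\mu$ is fixed at zero.*

For $d=1$, the example in case (ii) is explicit. Let $F^{-1},G^{-1}$ be the two quantile functions, let $q_0,q_1$ be their derivatives, and let $U$ be uniform on $(0,1)$. Then

$$
y=\frac{F^{-1}(U)+G^{-1}(U)}2,\qquad x=\frac{F^{-1}(U)-G^{-1}(U)}2,\qquad
\Delta=\int_0^1\log\frac{q_0+q_1}{2\sqrt{q_0q_1}}. \tag{3}
$$

So, apart from location, an always unimodal likelihood can learn only one feature of the errors, namely their entropy.

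**Corollary 1.** *Assume B1–B2.*

(i) *Suppose that $\mathcal F$ contains densities $f_\xi$ indexed by a non-empty open subset of $\mathbb R^2$, that no two of them are translates, and that $h(f_\xi)$ is continuous in $\xi$. Then (2) holds for some law of $(x,y)$.*

(ii) *Suppose that $\mathcal F$ is closed under rescaling. The likelihood is unimodal for every data set if and only if all members of $\mathcal F$ are translates of rescalings of one log-concave density.*

Part (ii) is the converse of the result of Pratt and Burridge. The dimension in part (i) cannot be lowered, even for families that are not scale families. Take $f_\lambda\propto e^{-\lambda\rho}$ with $\rho$ convex, for instance the log-gamma family. Then $\ell_n(\theta)$ is a non-increasing function of the convex function $\inf_\mu\sum_i\rho(y_i-\mu-X_i\theta)$, so it is unimodal. The covariate is also needed. Without covariates, the densities $\exp(\text{quartic polynomial})$ have a location, a scale, two shape parameters and a concave log-likelihood.

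The two-piece densities of RR have the form

$$
f_{\vartheta,\alpha}(z)=\vartheta^{-1/2}f_*\!\left(\frac{z}{\sqrt\vartheta\,\{1-\alpha\,\mathrm{sign}(z)\}}\right),\qquad |\alpha|<1,
$$

with $f_*$ standard Normal or Laplace. Their entropy $h(f_*)+\frac12\log\vartheta$ does not depend on $\alpha$. Hence Proposition 1 applies even for known $\vartheta$, and Propositions 1(iii) and 2(iii) of RR do not hold. (The first proof there bounds the smallest eigenvalue of a singular projection by one. The second treats $|z|/(1+\alpha)$ as jointly convex.) For two-piece Laplace densities with asymmetries $\pm\alpha$, formula (3) gives

$$
\Delta=|\alpha|-\log(1+|\alpha|). \tag{4}
$$

This is about $0.095$ per observation at $|\alpha|=0.5$, the value used in their main simulations.

Proposition 1 also applies to the four extensions that RR suggest. Polynomial tails fall under (i). For dependence, take $d=2$ and Normal errors with opposite correlations. For group-dependent variance or asymmetry, let the two coordinates be independent errors from two groups, and exchange their laws. In each of these last three cases the entropy is unchanged, so (ii) applies.

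In (3) the errors depend on the covariate. A model search meets this situation even when the full model is a Normal linear model.

**Corollary 2.** *In Proposition 1, let $d=1$ and suppose that each log-density in $\mathcal F$ is bounded in absolute value by a polynomial. Then there are bounded covariates $(x_1,x_2)$ and $\sigma>0$ with the following property. If $y=x_2+\epsilon$ with independent $\epsilon\sim N(0,\sigma^2)$, the submodel containing only $x_1$ satisfies (2) for some $H$ and $\Delta>0$.*

### 2.2. Number of modes

One might settle for a family with two or three modes, say one for each sign of the skewness. The next result rules this out under a regularity condition. Here $d=1$, KL is the Kullback–Leibler divergence, and expectations are under $f$.

**B3.** $\mathcal F$ contains a curve $(f_a)$ through a non-Normal log-concave density $f_0=f=e^{-\rho}$. The curve has a score $b\in L^2(f)$ with $Eb=0$, in the sense that, as $a\to0$,

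$$
a^{-1}\log(f_a/f)\to b\ \text{ uniformly on compact sets},\qquad \mathrm{KL}(f\|f_a)=\tfrac12a^2Eb^2+o(a^2).
$$

Further, $E(b\rho)=0$, and $b$ is not in the linear span of $\rho'$.

The equation $E(b\rho)=0$ is one linear constraint on the direction of the curve. It can therefore be met in any regular model with two error parameters whose two scores, together with the location score $\rho'$, are linearly independent. For the two-piece families, one varies $\alpha$ around any non-zero value.

**Proposition 2.** *Assume B1–B3. For every $m$ there are a finite $p$ and a law for $(X,y)$ such that, almost surely, the likelihood has at least $m$ modes for all large $n$.*

Only an arbitrarily short piece of the curve is used, so restricting the range of the shape parameter does not help.

## 3. Parameter estimation

We now take the model exactly as in RR: $y=X\theta+\epsilon$ with two-piece errors and a general $n\times p$ design, with no intercept imposed. Thus $\mu=0$ in Definition 1. Let $\nu=2$ for Normal and $\nu=1$ for Laplace errors. Given residuals $r_i$, with positive and negative parts $(r_i)_+$ and $(r_i)_-$, put

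$$
S_\pm=\sum_i(r_i)_\pm^{\nu},\qquad \Phi(\theta)=S_-^{1/(\nu+1)}+S_+^{1/(\nu+1)}.
$$

After maximizing over $\vartheta$, the log-likelihood is a constant plus

$$
-\frac n\nu\log\left\{\frac{S_-}{(1+\alpha)^\nu}+\frac{S_+}{(1-\alpha)^\nu}\right\}. \tag{5}
$$

The infimum over $\alpha$ of the term in braces is $2^{-\nu}\Phi^{\nu+1}$, and corresponds to $\widehat\alpha=(S_-^{1/(\nu+1)}-S_+^{1/(\nu+1)})/\Phi$. So maximum likelihood amounts to minimizing $\Phi$.

**Proposition 3.** *The following hold for both two-piece Normal and two-piece Laplace errors.*

(i) *For every $k\ge1$ there is a rational data set with $p=2k+1$, of size polynomial in $k$, whose likelihood has at least $2^k$ modes.*

(ii) *Given rational $X,y,c$, it is NP-hard to decide whether $\min_\theta\Phi(\theta)\le c$.*

(iii) *Unless $\mathrm P=\mathrm{NP}$, no algorithm computes the maximized log-likelihood within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

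(iv) *Suppose that $|\alpha|\le\bar\alpha<1$ and that $y$ is outside the column space of $X$. Take a grid for $\alpha$ that contains $\pm\bar\alpha$ and has spacing at most $(1-\bar\alpha)\sqrt{\varepsilon/n}$. The best fit on the grid has log-likelihood within $\varepsilon$ of the maximum.*

*Parts (i) and (iii) remain true under the restriction $|\alpha|\le1/2$.*

For fixed $\alpha$, the fit is a linear or convex quadratic program and can be found exactly in polynomial time. Thus the hardness comes from the single parameter $\alpha$. It concerns high precision only: by (iv), order $1+\sqrt{n/\varepsilon}$ convex fits give accuracy $\varepsilon$ when $\bar\alpha$ is fixed.

Part (iv) is the standard gridding idea for low-rank non-convex problems (Vavasis, 1992). The reductions follow the lead of Pardalos and Vavasis (1991) and Matsui (1996), who obtained hardness from one concave direction over a polyhedron. The Laplace case is close to their setting. The Normal case needs more work, because its loss is differentiable and there are no constraints. We use a folding recursion of the kind found in Ben-Tal and Nemirovski (2001) and Yarotsky (2017), and recently applied to parametric quadratic programs by Li et al. (2026).

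## 4. Model selection

RR derive Bayes factor rates for errors independent of the covariates, and suggest that the main ingredients, including convergence of the estimates, extend quite generally to other errors. Construction (3) limits such extensions for every skew family. Let $f$ have quantile function $F^{-1}$ and set

$$
y=\frac{F^{-1}(U)-F^{-1}(1-U)}2,\qquad x=\frac{F^{-1}(U)+F^{-1}(1-U)}2. \tag{6}
$$

Replacing $U$ by $1-U$ fixes $x$ and changes the sign of $y$. Hence the law of $y$ given $x$ is symmetric about zero.

**Proposition 4.** *Let $d=1$, assume B1–B2, and let $f\in\mathcal F$ have no centre of symmetry. Sample from (6). Let $\Pi$ be a proper prior on $(\mu,\theta,g)\in\mathbb R^2\times\mathcal F$ that gives positive mass, for every $\varepsilon>0$, to*

$$
\{E\log g(y-\mu-\theta x)>-h(f)-\varepsilon\}. \tag{7}
$$

*Then $\Delta=h(y)-h(f)$ is positive, and the following hold.*

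(i) *The Bayes factor $\mathrm{BF}_n$ in favour of this model over the submodel $\theta=0$, with any proper prior on the latter, satisfies $\liminf n^{-1}\log \mathrm{BF}_n\ge\Delta$ almost surely.*

(ii) *Almost surely, $\Pi(|\theta|\le1/2\mid\text{data})\le e^{-n\Delta/2+o(n)}$.*

(iii) *If $\mathcal F$ and $\Pi$ are invariant under $(\mu,\theta,g)\mapsto(-\mu,-\theta,g(-\,\cdot))$, the posterior of $\theta$ does not concentrate in probability at any fixed value.*

Since $y+x\sim f$, condition (7) is the usual Kullback–Leibler support condition at $(0,-1,f)$. It holds for two-piece errors with the non-local priors of RR, because their prior densities are positive almost everywhere and the expected log-likelihood is continuous. For the same data, $\theta=0$ is optimal under Normal or Laplace errors, by symmetry and convexity. So it is the added flexibility that makes the covariate appear active. The errors in (6) depend on $x$, so this does not contradict the rates that RR state under independence.

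## 5. Discussion

Under B1–B2, a scale family with one log-concave shape is the only scale-closed family whose regression likelihood is always unimodal. Fast variable selection with flexible errors therefore needs some other justification, such as assumptions on the data or a global search over shapes. For two-piece errors with $\alpha$ bounded away from $\pm1$, that search is affordable at statistically relevant precision.

Our results concern the worst case. They do not say that multiple modes are typical, and they do not conflict with the empirical gains reported by RR. Proposition 2 also gives no bound on the number of covariates needed for $m$ modes. We do not know whether the exponential growth in Proposition 3 occurs for every family satisfying B1–B3.

# Supplementary material

## 6. Proofs

### 6.1. Proof of Lemma 1

(a) For the class of all log-concave densities, $\Lambda$ is weakly upper semicontinuous at every law not supported by a hyperplane (Dümbgen et al., 2011, Lemma 2.13 and Theorem 2.14). Combine this with $\Lambda(Q)\le-h(Q)$.

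(b) Weak convergence is uniform over any uniformly bounded equicontinuous class of functions (Ranga Rao, 1962). For fixed $\varepsilon>0$, the functions $\log\{f(\cdot-\mu)+\varepsilon\}$ form such a class. Let $q$ be the density of $Q$ and let $\delta>0$. Where $q>0$ we have $f+\varepsilon\le(f+\delta q)\max\{1,\varepsilon/(\delta q)\}$. Jensen's inequality then gives

$$
\limsup_n\Lambda(Q_n)\le-h(Q)+\log(1+\delta)+\int q\,\Big(\log\frac{\varepsilon}{\delta q}\Big)_+ .
$$

Let $\varepsilon\to0$, using dominated convergence, and then let $\delta\to0$.

(c) Choose $\beta>0$ with $(d+a)(1-\beta)>d$. Since $Q$ has a density, there is $r>0$ such that all balls of radius $2r$ have $Q$-mass below $\beta/2$. Apply uniform convergence to the translates of a Lipschitz bump. It follows that, for large $n$, all balls of radius $r$ have $Q_n$-mass below $\beta$. The average log-likelihood at scale $\sigma$ is then at most

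$$
\log C-d\log\sigma-(d+a)(1-\beta)\log(1+r/\sigma).
$$

This tends to $-\infty$ as $\sigma\to0$ or $\sigma\to\infty$. On the remaining compact range of scales, part (b) applies. ∎

### 6.2. Proof of Proposition 1

We first pass from populations to samples. Let $Q_\theta$ be the law of $y-X\theta$.

**Lemma 2.** *Assume B1–B2. For fixed $\theta$ and $f\in\mathcal F$, almost surely $\liminf\ell_n(\theta)\ge\int\log f\,dQ_\theta$. If $Q_\theta$ has finite entropy at least $H$ for all $\theta$ in a compact set $W$, then almost surely $\limsup_n\sup_W\ell_n\le-H$.*

*Proof.* The first claim is the strong law of large numbers. For the second, work on the almost sure event that the empirical law of $(X,y)$ converges weakly to the true law. If the claim failed, then along a subsequence we would have $\theta_n\to\theta\in W$ and $\ell_n(\theta_n)>-H+\varepsilon$. But $Q_{n,\theta_n}\to Q_\theta$ weakly, which contradicts B2. ∎

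The lower bound uses only $\mu=0$, so both claims also hold without an intercept.

**Case (i).** Let $f=e^{-\rho}$ with $\rho$ not convex. By continuity there are $z,v$ with $2\rho(z)>\rho(z+v)+\rho(z-v)$. Let $V$ be uniform on a ball around $z$, with density $u$. If the ball is small enough,

$$
D=E\big[\rho(V)-\{\rho(V+v)+\rho(V-v)\}/2\big]>0.
$$

With probability $1-\eta$ let $x=0$ and $y\sim f$. With probability $\eta$ let $y=V$ and $x=\pm v$, with an independent fair sign. At both $\theta=1$ and $\theta=-1$,

$$
-\int\log f\,dQ_\theta=(1-\eta)h(f)+\eta\{E\rho(V)-D\}=:H.
$$

The law $Q_0$ has density $q=(1-\eta)f+\eta u$. Bounding KL by the $\chi^2$ divergence,

$$
h(q)=\int q\rho-\mathrm{KL}(q\|f)\ge H+\eta D-\eta^2\int\frac{(u-f)^2}{f}.
$$

The last integral is finite. So $h(q)>H$ for small $\eta$, and Lemma 2 gives (2).

**Case (ii).** We use the following facts about densities $f,g$ on $\mathbb R^d$ (McCann, 1995; McCann, 1997, Sections 1 and 4).

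- There is a convex function $\varphi$ whose gradient transports $f$ to $g$. The gradient of its conjugate $\varphi^*$ is the inverse map almost everywhere.
- If $Z_0\sim f$ and $0\le t\le1$, then $Z_t=(1-t)Z_0+t\nabla\varphi(Z_0)$ has a density $p_t$.
- With $A=D^2\varphi(Z_0)$ the Alexandrov Hessian, almost surely $A$ is positive definite and $f(Z_0)=p_t(Z_t)\det\{(1-t)I+tA\}$.

By concavity of $\log\det$, $p_t(Z_t)\le f(Z_0)^{1-t}g(Z_1)^t$. So $p_t$ is bounded. It also has a finite logarithmic moment, hence finite entropy, and

$$
h(Z_t)=h(f)+E\log\det\{(1-t)I+tA\}. \tag{8}
$$

Put $H=h(f)=h(g)$. Then $E\log\det A=0$, and

$$
\Delta:=h(Z_{1/2})-H=E\Big[\log\det\frac{I+A}2-\frac12\log\det A\Big]\ge0.
$$

Suppose that $\Delta=0$. The arithmetic–geometric mean inequality, applied to each eigenvalue, gives $D^2\varphi=I$ almost everywhere. Exchanging $f$ and $g$ leaves $Z_{1/2}$ unchanged in law, so also $D^2\varphi^*=I$ almost everywhere.

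Both $\varphi$ and $\varphi^*$ are finite on $\mathbb R^d$, because $f$ and $g$ are positive. The distributional Hessian of a convex function dominates its absolutely continuous part, which is the Alexandrov Hessian. Thus $\varphi-\|\cdot\|^2/2$ and $\varphi^*-\|\cdot\|^2/2$ are convex. By conjugate duality, the second statement says that $\varphi-\|\cdot\|^2/2$ is concave. This function is therefore affine, so $\nabla\varphi$ is a translation. That contradicts the assumption, and hence $\Delta>0$.

Now set $y=(Z_0+Z_1)/2$ and $x=(Z_0-Z_1)/2$. Then $y-\theta x=Z_{(1+\theta)/2}$ for $|\theta|\le1$. The residual has density $f$ at $\theta=-1$, density $g$ at $\theta=1$, and entropy $H+\Delta$ at $\theta=0$. Lemma 2 gives (2). ∎

Since (8) is concave in $t$, we also have

$$
h(y-\theta x)\ge H+(1-|\theta|)\Delta,\qquad|\theta|\le1. \tag{9}
$$

For $d=1$ we have $Z_0=F^{-1}(U)$, $Z_1=G^{-1}(U)$ and $A=q_1(U)/q_0(U)$, which gives (3). For the two-piece Laplace, $q_0(u)\propto\max\{(1+\alpha)/u,\,(1-\alpha)/(1-u)\}$ and $q_1(u)=q_0(1-u)$. Hence $\Delta=-\frac12\int_0^1\log\{1-\min(w^2,\alpha^2)\}\,dw$. This vanishes at $\alpha=0$ and has derivative $\alpha/(1+\alpha)$ for $\alpha>0$, which gives (4).

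### 6.3. Proof of Corollaries 1 and 2

For Corollary 1(i), a continuous real function on an open subset of the plane is not injective. So Proposition 1(ii) applies.

For Corollary 1(ii), suppose that the likelihood is always unimodal. By Proposition 1(i), all members are log-concave. Rescaling by $\sigma$ adds $d\log\sigma$ to the entropy, so any member can be rescaled to match the entropy of any other. By Proposition 1(ii), the two are then translates. Conversely, for one log-concave shape the log-likelihood is concave in $(\mu/\sigma,\theta/\sigma,1/\sigma)$. Its upper level sets are convex, and their continuous images in $\theta$ are connected.

For Corollary 2, take the example in Proposition 1, with $g=f$ in case (i). In both cases $h(y)\ge H+\Delta$. By B2, the law of $y$ has an open weak neighbourhood $\mathcal N$ on which $\Lambda<-H-2\Delta/3$.

Let $(x_1,x_2)$ follow the empirical law of one large sample of $(x,y)$. We may choose that sample so that the law of $x_2$ lies in $\mathcal N$, and so that $E\log f(x_2+x_1)$ and $E\log g(x_2-x_1)$ both exceed $-H-\Delta/3$. These three properties persist when $x_2$ is replaced by $x_2+\epsilon$ with $\sigma$ small, the last two by dominated convergence. The empirical law of the new response eventually lies in $\mathcal N$, almost surely. Together with the strong law, this gives (2) with $H+\Delta/3$ and $\Delta/3$ in place of $H$ and $\Delta$. ∎

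### 6.4. Proof of Proposition 2

Transport along the curve in B3 contributes one concave quadratic term to the negative log-likelihood. Small groups of observations contribute convex terms. We first show that these two ingredients can produce any number of wells.

**Lemma 3.** *Let $\bar\rho:\mathbb R\to\mathbb R$ be convex, infinitely differentiable and not a polynomial of degree at most two. For every $m$ there are a box $D=[-1,1]\times[-R,R]^N$ and a function*

$$
\Psi(t,s)=C-Kt^2+\sum_jc_j\,\bar\rho(A_j(t,s)),
$$

*with $K>0$, finitely many $c_j>0$ and affine $A_j$, that have the following property. Cut $D$ into $m$ cells at the values $t_i=-1+2i/m$. Then $\Psi>3$ on the boundary of every cell, and $\Psi<1$ at some point of every cell.*

*Proof.* Consider the Moreau envelope $G(t)=\min_s\{\bar\rho(s)+(t-s)^2/2\}$. The map $s\mapsto t=s+\bar\rho'(s)$ is a diffeomorphism of $\mathbb R$, and

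$$
G''(t)=\frac{\bar\rho''(s)}{1+\bar\rho''(s)}.
$$

So $G$ is smooth, and $G''$ is bounded and non-constant.

It follows that $G^{(k)}$ takes both signs for every $k\ge4$. Otherwise every finite difference of order $k-4$ of $G''$ would be bounded and either convex or concave, hence constant. Letting the step tend to zero would make $G''$ a bounded polynomial, hence constant.

Let $\mathcal C$ be the convex cone of functions

$$
\sum_{j=1}^N e_jG(a_j+b_jt)+\pi(t), \tag{10}
$$

with $e_j>0$ and $\pi$ any polynomial of degree at most two. We claim that $\mathcal C$ is dense in $C[-1,1]$. If not, the Hahn–Banach theorem gives a non-zero signed measure $\omega$ whose integral is non-negative on $\mathcal C$. Its moments of orders $0,1,2$ vanish. Let $m_k$, with $k\ge3$, be its first non-zero moment. For every $a$, as $b\to0$,

$$
0\le\int G(a+bt)\,d\omega(t)=G^{(k)}(a)\,m_k\,b^k/k!+O(|b|^{k+1}).
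$$

If $k$ is even, $G^{(k)}$ does not change sign. If $k$ is odd, $G^{(k)}$ vanishes identically, and so does $G^{(k+1)}$. Both are impossible, which proves the claim.

We may therefore choose (10) to be above $7/2$ at every $t_i$ and below $1/2$ at every midpoint between them. This function is the minimum over $s\in\mathbb R^N$ of

$$
\Psi_0(t,s)=\sum_je_j\{\bar\rho(s_j)+(a_j+b_jt-s_j)^2/2\}+\pi(t).
$$

Since $\bar\rho$ has an affine lower bound, there is $R$ such that $\Psi_0>7/2$ whenever $|t|\le1$ and $\|s\|_\infty\ge R$. For large $K$, the polynomial $\pi(t)+Kt^2$ is a constant plus a positive multiple of the square of an affine function.

Finally, fix $z$ with $\bar\rho''(z)>0$. For any affine $A$,

$$
\frac{\bar\rho(z+\varepsilon A)+\bar\rho(z-\varepsilon A)-2\bar\rho(z)}{\varepsilon^2\bar\rho''(z)}\longrightarrow A^2
$$

uniformly on $D$ as $\varepsilon\to0$. Replace each square in $\Psi_0+Kt^2$ by such an expression, with total error below $1/2$. This gives $\Psi$. ∎

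The second lemma supplies the concave term.

**Lemma 4.** *Assume B1 and B3, let $Z\sim f$, and fix $K>0$. There is a smooth, compactly supported $v$ with $\kappa=E\{v'(Z)^2\}>0$ such that, for small $a$, the density $p_a$ of $Z+av(Z)$ satisfies*

$$
h(p_a)=h(f)-\kappa a^2/2+o(a^2),\qquad \mathrm{KL}(p_a\|f_a)\le\kappa a^2/(2K).
$$

*Proof.* The functions $\rho$ and $f$ are locally Lipschitz, and $\rho\in L^2(f)$. For smooth, compactly supported $v$ put

$$
b_v=\rho'v-v'=-(fv)'/f.
$$

Integration by parts gives $Eb_v=0$ and $E(b_v\rho)=Ev'$.

The $b_v$ are dense among the centred functions in $L^2(f)$. Indeed, let $g\in L^2(f)$ be orthogonal to all of them, so that $\int g\,(fv)'=0$. By mollification this extends to Lipschitz $v$ with compact support. Taking $v=\psi/f$ gives $\int g\psi'=0$ for every test function $\psi$, so $g$ is constant.

Choose $v_n$ with $b_{v_n}\to b$. Then $Ev_n'\to E(b\rho)=0$. After subtracting vanishing multiples of a fixed $v_0$ with $Ev_0'\ne0$, we may assume that $Ev_n'=0$.

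The numbers $E\{(v_n')^2\}$ have a positive lower limit. Otherwise, along a subsequence, $v_n'\to0$ locally in $L^2$ and $v_n-v_n(0)\to0$ locally uniformly. Then $v_n(0)\rho'\to b$ locally in $L^2$, so $b$ would lie in the span of $\rho'$. We can thus fix $v$ with

$$
Ev'=0,\qquad E(b_v-b)^2<\kappa/K.
$$

For small $a$, $p_a(z+av(z))\{1+av'(z)\}=f(z)$. Hence $h(p_a)=h(f)+E\log(1+av')$, which is the first claim. The same identity shows that $(p_a/f-1)/a$ is uniformly bounded, vanishes outside a fixed compact set, and tends to $b_v$ almost everywhere. With B3 this yields

$$
\begin{aligned}
\mathrm{KL}(p_a\|f_a)&=\mathrm{KL}(p_a\|f)+\mathrm{KL}(f\|f_a)-\int(p_a-f)\log(f_a/f)\\
&=\tfrac12a^2E(b_v-b)^2+o(a^2),
\end{aligned}
$$

and the second claim follows. ∎

We now construct the data. Let $V$ have a smooth, compactly supported density $u$, and put $\bar\rho(z)=E\rho(z+V)$. Since $f$ is not Normal, $\bar\rho$ satisfies the assumptions of Lemma 3 when the support of $u$ is small enough. Take $\Psi,D,K$ from Lemma 3, and then $v,\kappa$ from Lemma 4.

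Let $\theta=(t,s)$, $\bar c=\sum_jc_j$ and $\eta=\delta^2\kappa/(2K)$, with $\delta>0$ small. Define $(X,y)$ through its residual, which is an affine function of $\theta$:

$$
y-X\theta=\begin{cases}A_j(\theta)+V&\text{with probability }\eta c_j,\\ Z+\delta t\,v(Z)&\text{with probability }1-\eta\bar c.\end{cases}
$$

For $\theta\in D$ the residual has density

$$
q_\theta=(1-\eta\bar c)\,p_{\delta t}+\eta\sum_jc_j\,u(\cdot-A_j(\theta)).
$$

Put $H=(1-\eta\bar c)h(f)-\eta C$. Both $\log p_a$ and $\log f_a$ tend to $-\rho$ uniformly on compact sets. So Lemma 4 gives, uniformly on $D$ as $\delta\to0$,

$$
-\int q_\theta\log p_{\delta t}=H+\eta\Psi(\theta)+o(\eta),\qquad
-\int q_\theta\log f_{\delta t}\le H+\eta\{\Psi(\theta)+1\}+o(\eta).
$$

Also $\mathrm{KL}(q_\theta\|p_{\delta t})=O(\eta^2)$ by the $\chi^2$ bound, because $p_{\delta t}$ is bounded below on compact sets. Therefore $h(q_\theta)=H+\eta\Psi(\theta)+o(\eta)$.

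Fix $\delta$ small. On the compact union of the cell boundaries, $h(q_\theta)>H+3\eta$. At one point of each cell, $-\int q_\theta\log f_{\delta t}<H+2\eta$. By Lemma 2, almost surely for all large $n$, the set $\{\ell_n>-H-5\eta/2\}$ meets every cell and no cell boundary. It thus has at least $m$ components. ∎

### 6.5. Proof of Proposition 3

We reduce from the NP-complete problem PARTITION (Karp, 1972): given integers $a_1,\ldots,a_k$, is there $b\in\{-1,1\}^k$ with $\sum_la_lb_l=0$? A data set is specified by listing its residuals, which are affine functions of $\theta$. Below, "poly" means polynomial in the length of the instance.

Let $B=2^k$ and $c_l=2^{k-l}$. Given variables $t,z_1,\ldots,z_k$, define the affine functions $s_1=t$ and $s_{l+1}=z_l-c_l$. Consider the system

$$
z_l=|s_l|\quad(1\le l\le k),\qquad s_{k+1}=0. \tag{11}
$$

It is solved backwards by $s_l=b_l(c_l+s_{l+1})$, for any signs $b_l$. By induction $|s_{l+1}|\le c_l-1$, and $s_l$ is an odd integer with sign $b_l$. So (11) has exactly one solution for each sign vector. Since $t$ determines the solution, the $2^k$ values of $t$ are distinct odd integers in $(-B,B)$.

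**Parts (i)–(iii), two-piece Laplace errors.** Let $\theta=(t,z_1,\ldots,z_k,b_1,\ldots,b_k)$, where the $b_l$ are now real variables. The affine function $J=\sum_l(2c_lz_l-c_l^2)$ equals $\sum_l(z_l^2-s_{l+1}^2)$, so

$$
J-t^2=\sum_{l=1}^k(z_l^2-s_l^2)-s_{k+1}^2. \tag{12}
$$

Consider the constraints

$$
z_l-1\pm(s_l-b_l)\in[0,2B],\qquad b_l\in[-1,1],\qquad s_{k+1}=0,\qquad\sum_la_lb_l=0.
$$

Each has the form $g(\theta)\in[u,u']$ with $g$ affine. Let $V(\theta)$ be the sum of the distances from the values $g(\theta)$ to their intervals.

Put $\delta=1/(100kB)$, $\tau=\delta t$ and $C=5\delta k(4B+2)\le1/4$. The residuals are:

- $\pm5\delta(g-u)$ and $\pm5\delta(g-u')$, for each constraint;
- $\pm\delta^2J$;
- $-(1-C+2\tau)$ and $1-C-2\tau$.

Note that $|g-u|+|g-u'|=2\,\mathrm{dist}(g,[u,u'])+u'-u$. With $G=\delta^2|J|+10\delta V$, it follows that

$$
S_-\ge1+2\tau+G,\qquad S_+\ge1-2\tau+G, \tag{13}
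$$

with equality in both when $|\tau|\le3/8$. The definition of $V$ also gives

$$
|s_l|\le B+1+2V,\qquad z_l\ge|s_l|-2V\qquad(1\le l\le k). \tag{14}
$$

Suppose that $\Phi(\theta)\le2$. Then $\min(S_-,S_+)\le1$, so $G\le2|\tau|$ and $5V\le|t|$. By (14), $V\le B/2$ and $|s_l|\le3B$. In particular $|\tau|\le0.03$, and (13) holds with equality. The function $\sqrt{1+2\tau+G}+\sqrt{1-2\tau+G}$ is strictly increasing in $G$ and equals $2$ at $G=\tau^2$. Hence $G\le\tau^2$, that is,

$$
|J|+1000kBV\le t^2.
$$

On the other hand, $z_l^2\ge s_l^2+2|s_l|(z_l-|s_l|)\ge s_l^2-12BV$ and $s_{k+1}^2\le BV$. So (12) gives $J\ge t^2-(12k+1)BV$. Together these force $V=0$.

Now $z_l\ge|s_l|$ and $J\le t^2$, so (12) forces (11). The constraints then force $b_l=\mathrm{sign}(s_l)$ and $\sum_la_lb_l=0$. Conversely, each solution of PARTITION gives a point with $V=0$, $J=t^2$ and $\Phi=2$. At that point $\widehat\alpha=\tau\in(-1/2,1/2)$.

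Thus the points with $\Phi\le2$ correspond exactly to the solutions of PARTITION, which proves (ii). The design has full rank, so $\Phi$ is continuous and coercive. When all $a_l=0$, it has exactly $2^k$ global minimizers, which proves (i).

For (iii), $\Phi$ is concave and non-negative on each cell of the arrangement of hyperplanes $\{r_i=0\}$. Its minimum is therefore attained at a vertex, and equals $\sqrt{S_-}+\sqrt{S_+}$ for rationals $S_\pm$ of length poly. If this number exceeds $2$, it does so by at least $2^{-\mathrm{poly}}$, as one sees by squaring twice. So accuracy $2^{-\mathrm{poly}}$ in the log-likelihood decides PARTITION.

**Parts (i)–(iii), two-piece Normal errors.** There are three steps.

*Step 1: five residuals that confine the optimum.* Let $\Phi_\lambda(\tau)$ be the value of $\Phi$ for the residuals

$$
-(1+\tau),\quad2-\tau,\quad2-\tau,\quad\lambda\tau,\quad-\lambda\tau.
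$$

Uniformly for $0\le\lambda\le1$, a Taylor expansion at $\tau=0$ gives

$$
\Phi_\lambda(\tau)=3+(5\lambda^2-2)\tau^2/12+O(|\tau|^3). \tag{15}
$$

We check that $\Phi_1(\tau)>3$ for $\tau\ne0$. If $\tau>2$, then $S_-\ge13$ and $S_+\ge4$. If $\tau<-1$, then $S_-\ge1$ and $S_+\ge19$. Both give $\Phi_1>3$. For $-1\le\tau\le2$,

$$
S_-=1+2\tau+2\tau^2,\qquad S_+=8-8\tau+3\tau^2,\qquad \Phi_1^3=\min_{x>0}\,(1+x)^2(S_-+S_+/x^2).
$$

For fixed $x$, the minimum of the last quadratic over $\tau\in\mathbb R$ is

$$
\frac{(1+x)^2(x^4+27x^2+8)}{x^2(2x^2+3)}=27+\frac{(x-2)^2(x^4+6x^3-6x^2+6x+2)}{x^2(2x^2+3)}.
$$

The quartic factor is positive for $x>0$. So the value $27$ requires $x=2$, where the unique minimizer is $\tau=0$.

Now use (15) near zero, continuity on compact sets away from zero, and the growth of the first three residuals at infinity. These give absolute constants $c_*>0$ and a rational $\lambda\in(0,1)$, fixed from now on, such that

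$$
\Phi_\lambda(\tau)\ge3+c_*\min(1,\tau^2)\quad\text{for all }\tau. \tag{16}
$$

*Step 2: residuals that encode (11).* At $(S_-,S_+)=(1,8)$ the gradient of $\Phi$ is $(4,1)/12$. So a small extra residual $r$ costs about $w(r)/12$, where $w(r)=4r_-^2+r_+^2$. Define

$$
P(z,s)=w(z/3+s)+w(z/3-s)+\tfrac49z^2-4s^2 .
$$

Direct calculation gives

$$
P(z,s)=\begin{cases}(z-|s|)^2,&|s|\ge|z|/3,\\ \frac23z^2-2s^2,&|s|<z/3,\\ \frac43z^2+4s^2,&|s|<-z/3.\end{cases}
$$

In all cases $P(z,s)\ge\frac49(z-|s|)^2$, and $P(|s|,s)=0$.

Let $\theta=(t,z_1,\ldots,z_k,z_1',\ldots,z_k')$ and $\omega_l=(1-\lambda^2)20^{-l}$. Define

$$
\mathcal E(\theta)=3\lambda^2(|t|-B)_+^2+\sum_l\omega_l\{P(z_l,s_l)+P(z_l',s_l+1)\}+s_{k+1}^2+\Big\{\sum_la_l(z_l'-z_l)\Big\}^2.
$$

For an odd integer $s$ we have $|s+1|-|s|=\mathrm{sign}(s)$. So every solution of PARTITION gives a zero of $\mathcal E$.

Conversely, put $\zeta=\{10(k+2)(1+\sum_l|a_l|)\}^{-1}$ and $e=\frac49\omega_k\zeta^2<1$, and suppose that $\mathcal E(\theta)\le e$. Then $z_l-|s_l|$, $z_l'-|s_l+1|$ and $s_{k+1}$ are all at most $\zeta$ in absolute value. By backward induction, each $s_l$ with $l\le k$ is within $(k+1)\zeta$ of an odd integer, whose sign we call $b_l$. Then $z_l'-z_l$ is within $2(k+2)\zeta$ of $b_l$, so the integer $\sum_la_lb_l$ has absolute value below one. We conclude that

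$$
\mathcal E(\theta)\le e\ \Longrightarrow\ \text{PARTITION is solvable and $t$ is within $1/10$ of an odd integer.} \tag{17}
$$

Next we construct, in polynomial time, rational affine functions $g_i$ and a rational $C$ such that

$$
\sum_iw(g_i(\theta))=\mathcal E(\theta)+2t^2+C. \tag{18}
$$

Two of the $g_i$ are $\lambda(B\pm t)$. They contribute $\lambda^2\{2B^2+2t^2+3(|t|-B)_+^2\}$. Subtract from $\mathcal E+2t^2$ this contribution, the $w$-terms inside the $P$'s, and the last two squares in $\mathcal E$. What remains is a sum of univariate quadratics, with leading coefficients

$$
2(1-\lambda^2)-8\omega_1,\qquad\tfrac49\omega_l-8\omega_{l+1},\qquad\text{or}\qquad\tfrac49\omega_l.
$$

These are all positive. Complete the squares and use $5r^2=w(r)+w(-r)$. This writes $\mathcal E+2t^2$, up to a constant, as a positive rational combination of terms $w(\text{affine})$.

Finally, a positive rational $u/v=uv/v^2$ is a sum of polynomially many rational squares, because each power of two in the binary expansion of $uv$ is a sum of one or two squares. Since $w(cr)=c^2w(r)$ for $c>0$, this removes the coefficients and gives (18).

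*Step 3: the data set.* For small rational $\delta>0$, put $\tau=\delta t$ and take the residuals $-(1+\tau)$, $2-\tau$, $2-\tau$ and all the $\delta g_i(\theta)$. Write $O^*$ for bounds that hold up to a factor $2^{\mathrm{poly}}$ independent of $\delta$, whenever $\delta$ is below some $2^{-\mathrm{poly}}$. We claim that

$$
\Phi(\theta)=3+\delta^2\{C+\mathcal E(\theta)\}/12+O^*(\delta^3) \tag{19}
$$

at every $\theta$ where either $\mathcal E(\theta)=0$ or $\Phi(\theta)\le3+\delta^2(C+1)/12$.

We first show that $t$ and $T=\sum_ig_i(\theta)^2$ are $O^*(1)$ at such points. If $\mathcal E=0$, then $|t|\le B$ and (18) bounds $T$.

In the other case we use the fact that deleting residuals cannot increase $\Phi$. The first three residuals alone bound $|\tau|$ by an absolute constant. Now keep also the two residuals $\lambda(\delta B\pm\tau)$. By (16) and uniform continuity, $|\tau|\le1/2$ for small $\delta$. In that range $S_-\ge1/4$ and $S_+\ge4$, where $\Phi$ is a Lipschitz function of $(S_-,S_+)$. Comparing with (16) gives

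$$
c_*\delta^2t^2\le\delta^2(C+1)/12+O(\delta^2B|t|+\delta^2B^2),
$$

so $t=O^*(1)$. The first three residuals therefore have $(S_-,S_+)=(1,8)+O^*(\delta)$ and, by (15), the value $\Phi_0(\tau)=3-\delta^2t^2/6+O^*(\delta^3)$. The other residuals raise $\Phi$ by at least an absolute constant times $\min(1,\delta^2T)$. Hence $T=O^*(1)$.

A first-order expansion in $(S_-,S_+)$ now gives $\Phi=\Phi_0(\tau)+\delta^2\sum_iw(g_i)/12+O^*(\delta^3)$. Together with (18), this is (19).

Choose $\delta=2^{-\mathrm{poly}}$ so that the error in (19) is below $\delta^2e/48$. Every solution of PARTITION then gives a point with

$$
\Phi<3+\delta^2(C+e/4)/12,\qquad\widehat\alpha=-1/3+O^*(\delta).
$$

Conversely, $\Phi(\theta)\le3+\delta^2(C+e/2)/12$ implies $\mathcal E(\theta)\le e$, so that (17) applies. The two thresholds differ by at least $2^{-\mathrm{poly}}$, which proves (ii) and (iii). When all $a_l=0$, the strict sublevel set at the first threshold contains points with $2^k$ distinct odd values of $t$. By (17) they lie in different components, which proves (i).

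For both families, restricting to $|\alpha|\le1/2$ can only lower the profile likelihood, and it leaves the profile unchanged at the points that encode solutions. So (i) and (iii) persist under this restriction.

**Part (iv).** Let $(\widehat\theta,\widehat\alpha)$ be a maximizer with $|\widehat\alpha|\le\bar\alpha$. If $\widehat\alpha=\pm\bar\alpha$, it is on the grid. Otherwise let $R(\alpha)$ be the term in braces in (5) at $\widehat\theta$. Then $R'(\widehat\alpha)=0$ and

$$
(\log R)''\le R''/R\le\nu(\nu+1)/(1-\bar\alpha)^2.
$$

So moving to the nearest grid point lowers (5) by at most $(\nu+1)\varepsilon/8<\varepsilon$. ∎

### 6.6. Proof of Proposition 4

The law (6) is (3) with $g=f(-\,\cdot)$. This density has the same entropy as $f$ and is not a translate of it. The entropy calculations in Section 6.2 do not require $g\in\mathcal F$. Hence $\Delta>0$, and (9) holds with $H=h(f)$.

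Let $L_n$ denote the likelihood. At each parameter in the set (7), the strong law gives $e^{n(H+\varepsilon)}L_n\to\infty$ almost surely. Fubini's theorem and Fatou's lemma, applied along a sequence $\varepsilon\downarrow0$, yield

$$
\liminf_n\frac1n\log\int L_n\,d\Pi\ge-H\quad\text{almost surely}.
$$

The integrated likelihood of the submodel $\theta=0$ is at most $e^{n\ell_n(0)}$. The integral of $L_n$ over $|\theta|\le1/2$ is at most $\exp\{n\sup_{|\theta|\le1/2}\ell_n(\theta)\}$. By Lemma 2 and (9), these are at most $e^{-n(H+\Delta)+o(n)}$ and $e^{-n(H+\Delta/2)+o(n)}$, respectively. This proves (i) and (ii).

For (iii), changing the sign of every $y_i$ preserves the law of the data and reflects the posterior of $\theta$. Concentration at $\theta^*$ would therefore imply concentration at $-\theta^*$, so $\theta^*=0$. This contradicts (ii). ∎
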